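\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kp}{\kappa^{\perp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title[Minimal control time for the fractional Schr\"odinger equation]{The minimal control time of Gevrey data for the fractional Schr\"odinger equation on flat tori}
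\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the fractional Schr\"odinger equation of order $1/2<s<1$ on a flat torus, with controls compactly supported in an arbitrary nonempty open set $\omega$. We determine the minimal time needed to steer to zero all data of Gevrey order $1/(2-2s)$ and radius $b$. It is finite, and it is given by the cost of fast controls of the classical Schr\"odinger equation on the tori transverse to the closed geodesics. In dimension two it equals $\kappa_*\rho^2/(sb)$, where $\rho$ is the largest distance from a geodesic to $\omega$ and $\kappa_*$ is the exponential rate of the cost of fast boundary controls on the unit interval. In any dimension, if $\rho>0$, the order $1/(2-2s)$ separates controllability in every time from controllability in no time. For the wave equation, the same constants give the large time asymptotics of the rate at which the observability constant grows with a frequency cut-off.
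\end{abstract}

\maketitle

\noindent{\bf Key words.} minimal time, control cost, fractional Schr\"odinger equation, wave equation, Gevrey class, trapped geodesics.

\noindent{\bf AMS subject classification.} 93B05, 93B07, 93C20, 35R11.

\tableofcontents

\section{Introduction}

This paper deals with the fractional Schr\"odinger equation of order $1/2<s<1$ when the control region is not required to meet every geodesic. Let $X=\mR^d/\Gamma$ be a flat torus, where $d\ge1$ and $\Gamma$ is any lattice, and let $\omega\subset X$ be a nonempty open set. For $T>0$, the control system is
\be\label{sys}
\left\{\begin{array}{cl}
i\partial_t y-(-\Delta)^s y=u & \mbox{ in } (0,T)\times X,\\[6pt]
y(0,\cdot)=y_0 & \mbox{ in } X.
\end{array}\right.
\ee
We call $y_0\in L^2(X)$ \emph{null-controllable from $\omega$ in time $T$} if $y(T,\cdot)=0$ for some $u\in L^2((0,T)\times X)$ whose support is a compact subset of $[0,T]\times\omega$.

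Tori are equipped with their normalized Lebesgue measure. Set
$$
\Lambda=\{k\in\mR^d;\ k\cdot\gamma\in2\pi\mZ \mbox{ for all }\gamma\in\Gamma\}.
$$
The functions $e^{ik\cdot x}$, $k\in\Lambda$, form an orthonormal basis of $L^2(X)$, and $(-\Delta)^se^{ik\cdot x}=|k|^{2s}e^{ik\cdot x}$. For $\beta>0$ and $b\in\mR$, put
$$
\|y\|_{\beta,b}^2=\sum_{k\in\Lambda}e^{2b|k|^\beta}|\hat y(k)|^2 .
$$
For $b>0$, the Hilbert space $\cG^\beta_b=\{y\in L^2(X);\ \|y\|_{\beta,b}<\infty\}$ is the Gevrey space of order $1/\beta$ and radius $b$. The notation $\omega'\Subset\omega$ means that $\omega'$ is a nonempty open set whose closure lies in $\omega$.

Our results are expressed through the cost of fast controls of the \emph{classical} Schr\"odinger equation. Let $\cC(X,\omega,T)\in[T^{-1/2},\infty]$ be the best constant in
$$
\|\varphi_0\|_{L^2(X)}\le \cC(X,\omega,T)\,\|e^{it\Delta}\varphi_0\|_{L^2((0,T)\times\omega)},
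$$
and define
\be\label{def-kappa}
\kappa(X,\omega)=\inf_{\omega'\Subset\omega}\ \limsup_{T\to0}\,T\ln\cC(X,\omega',T).
\ee
This makes sense also when $X$ is a point, and then $\kappa=0$. The closed geodesics of $X$ are the translates of its circle subgroups $G$. The quotient $X/G$ is a flat torus of dimension $d-1$. Writing $\pi_G:X\to X/G$ for the projection, we set
\be\label{def-kp}
\kp(X,\omega)=\sup_{G}\kappa\big(X/G,\pi_G(\omega)\big),\qquad
\rho(\omega)=\sup\big\{\dist(\ell,\omega);\ \ell\mbox{ is a geodesic of }X\big\}.
\ee
We will prove that, for every $X$ and $\omega$,
\be\label{kp-bounds}
\rho(\omega)^2/4\le\kp(X,\omega)<\infty .
\ee
Here is the main result.

\begin{theorem}\label{thm-S}
Let $1/2<s<1$ and $b>0$, and let $\omega$ be a nonempty open subset of a flat torus $X$. Set
\be\label{def-T}
T_*=\frac{\kp(X,\omega)}{s\,b}\quad\mbox{ and }\quad\tau=\frac1{2s-1}.
\ee
\begin{itemize}
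\item[a)] If $0<T<T_*$, some $y_0\in\cG^{2-2s}_b$ is not null-controllable from $\omega$ in time $T$.
\item[b)] If $T>T_*$, every $y_0\in\cG^{2-2s}_b$ is null-controllable from $\omega$ in time $T$. More precisely, given $c>\kp(X,\omega)/s$, there exist $\omega'\Subset\omega$ and $C>0$ such that, for every $T>0$, every $y_0\in\cG_{c/T}^{2-2s}$ is steered to zero in time $T$ by a control $u\in L^2((0,T)\times\omega')$ with
\be\label{cost}
\|u\|_{L^2}\le C\,T^{-1/2}e^{C/T^\tau}\|y_0\|_{2-2s,\,c/T}.
\ee
\end{itemize}
\end{theorem}

Thus a positive minimal time appears as soon as one geodesic avoids $\overline\omega$, although the speed of propagation is infinite. It follows that the Gevrey order $1/(2-2s)$ is critical.

\begin{corollary}\label{cor-G}
Let $s$, $b$, $X$, $\omega$ be as in \Cref{thm-S}.
\begin{itemize}
\item[a)] If $0<\beta<2-2s$ and $\rho(\omega)>0$, there is $y_0\in\cG_b^\beta$ which is not steered to zero by any control in $L^2((0,T)\times\omega)$, for any $T>0$.
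\item[b)] If $\beta>2-2s$, every $y_0\in\cG_b^\beta$ is null-controllable from $\omega$ in every time $T>0$.
\end{itemize}
\end{corollary}

In dimension two, the dependence of $T_*$ on $X$ and $\omega$ is explicit. Let $\cC_L(T)$ be the best constant in
\be\label{def-CL}
\|\phi_x(0,\cdot)\|_{L^2(0,L)}\le\cC_L(T)\,\|\phi_x(\cdot,L)\|_{L^2(0,T)},
\ee
where $\phi$ solves $i\phi_t+\phi_{xx}=0$ on $(0,L)$ with Dirichlet conditions and data in $H^1_0(0,L)$. By duality, $\cC_L(T)$ is the cost of the boundary control from one end of the interval. Set
$$
\kappa_*=\limsup_{T\to0}\,T\ln\cC_1(T).
$$
One has $1/4\le\kappa_*\le 27^{1/4}/4<0.57$. The lower bound is due to Miller \cite{Miller04}, and the upper bound to Lissy \cite{Lissy25}, after Tenenbaum and Tucsnak \cite{TT07}.

\begin{theorem}\label{thm-2D}
Let $\omega$ be a nonempty open subset of a two-dimensional flat torus $X$. Then $\kp(X,\omega)=\kappa_*\rho(\omega)^2$. Hence, for $1/2<s<1$ and $b>0$,
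$$
T_*=\frac{\kappa_*\,\rho(\omega)^2}{s\,b}.
$$
Moreover, part $a)$ of \Cref{thm-S} remains true if all controls in $L^2((0,T)\times\omega)$ are allowed.
\end{theorem}

For example, if $\omega$ is a disc of radius $a<1/2$ in $\mR^2/\mZ^2$, then $T_*=\kappa_*(1/2-a)^2/(sb)$.

At the endpoint $s=1/2$, the method gives a result for the wave equation. Let $\cD(\omega,T,N)$ be the best constant in
$$
\|\varphi(0,\cdot)\|_{L^2(X)}+\|\partial_t\varphi(0,\cdot)\|_{H^{-1}(X)}\le\cD(\omega,T,N)\,\|\varphi\|_{L^2((0,T)\times\omega)}
$$
for the solutions of $\partial_t^2\varphi-\Delta\varphi=0$ whose frequencies satisfy $|k|\le N$, and set
$$
\alpha(\omega,T)=\limsup_{N\to\infty}\frac1N\ln\cD(\omega,T,N).
$$

\begin{theorem}\label{thm-W}
Let $\omega$ be a nonempty open subset of a flat torus $X$.
\begin{itemize}
\item[a)] For every $\omega'\Subset\omega$, one has $\liminf_{T\to\infty}T\alpha(\omega',T)\ge2\kp(X,\omega)$.
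\item[b)] For every $c>2\kp(X,\omega)$, there is $\omega'\Subset\omega$ with $\limsup_{T\to\infty}T\alpha(\omega',T)\le c$.
\end{itemize}
If $d=2$, then
\be\label{wave-2D}
\lim_{T\to\infty}T\alpha(\omega,T)=2\kappa_*\rho(\omega)^2 .
\ee
\end{theorem}

\begin{remark}\rm
We do not treat the time $T=T_*$, and for $d\ge3$ we have no purely geometric formula for $\kp$. \Cref{thm-W} does not assert the exact controllability of analytic data for the wave equation. The weight $e^{b|k|}$ violates the condition \eqref{adm} on which our proof relies.
\end{remark}

On an interval, the fractional Schr\"odinger equation with $s>1/2$ is controllable from the boundary in every time, and the logarithm of the cost is of order $T^{-\tau}$. This was proved by Lissy \cite{Lissy15,Lissy17}. The starting point of the present work is the recent paper of Nguyen \cite{Nguyen26}, which gives another proof, with constants that are uniform over classes of spectra. On a torus, the modes attached to a closed geodesic have eigenvalues $(N^2+|h|^2)^s$, where $N$ and $h$ are the longitudinal and transverse frequencies. For $s<1$ their gaps shrink like $N^{2s-2}$, so these spectra leave every such class as $N\to\infty$. \Cref{thm-S} measures the resulting loss exactly, and \eqref{cost} retains the one-dimensional factor $e^{C/T^\tau}$.

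In higher dimensions, the classical equation ($s=1$) is controllable in $L^2$ from every nonempty open subset of a torus. See Haraux \cite{Haraux89}, Jaffard \cite{Jaffard90} and Komornik \cite{Komornik92}, whose arguments go back to Kahane \cite{Kahane62}, and see \cite{AM14,BZ25} for potentials. For $1/2<s<1$, the geometric control condition is sufficient for controllability in $L^2$, as shown by Maci\`a \cite{Macia21}, whereas on tori a geodesic avoiding $\overline\omega$ is an obstruction, see \cite{AFM15,Macia21}. Zhu \cite{Zhu20} met the same obstruction for three-dimensional water waves with surface tension, whose dispersion corresponds to $s=3/4$. We are not aware of an earlier result identifying the regularity which restores controllability, or the time which is then required. For $s=1$, explicit bounds on the cost from small open sets are given in \cite{TT09,LY26}. To our knowledge they are not of the form $e^{C/T}$ which we need for \eqref{kp-bounds}, so a proof of such a bound is included (\Cref{pro-finite}).

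For the wave equation without geometric control, observability estimates with a loss which is exponential in the frequency were obtained by Lebeau \cite{Lebeau92} on analytic manifolds and by Laurent and L\'eautaud \cite{LL19} on smooth ones. For a cylinder controlled from its boundary, where the variables separate, Allibert \cite{Allibert99} showed that the required radius of analyticity decreases as an inverse power of $T$. \Cref{thm-W} gives the power and the constant for the rate $\alpha$, for arbitrary open subsets of tori.

Let us explain the formula \eqref{def-T}. Since $(N^2+|h|^2)^s\approx N^{2s}+sN^{2s-2}|h|^2$, a wave of frequency $N$ which follows a closed geodesic during the time $T$ evolves transversally by the classical Schr\"odinger equation during the short time $sN^{2s-2}T$. Observing it should therefore cost $\exp(\kappa N^{2-2s}/(sT))$, and this has to be compared with $\exp(bN^{2-2s})$. A similar competition produces minimal times for Grushin equations, see, e.g., \cite{BDE20}. The difficulty is that the variables do not separate for a general $\omega$, and that all errors must be much smaller than the exponentially small quantity being observed. We use the fact that an analytic Fourier multiplier of slow growth is local up to such errors (\Cref{lem-local}). This allows us to transport the observation along the rays, to average it over the closure of a geodesic, and to replace the fractional flow by the classical one, without changing the exponential rate. The reduction to quotient tori is in the spirit of \cite{AM14}, where it is carried out for semiclassical measures. The frequencies are then decoupled by compactly supported measures with rapidly decaying Fourier transforms. These play the role of the multipliers in the moment method \cite{TT07,Lissy17,Nguyen26}.

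\Cref{sec-lemmas} contains the technical lemmas and the estimate for high frequencies, which is used for both bounds. Parts $a)$ of \Cref{thm-S,thm-W} are proved in \Cref{sec-LB}. Parts $b)$, together with \eqref{kp-bounds} and \Cref{cor-G}, are proved in \Cref{sec-UB}. The two-dimensional case is treated in \Cref{sec-2D}.

\section{Technical lemmas}\label{sec-lemmas}

\subsection{Preliminaries}

From now on $1/2\le s\le1$, unless stated otherwise. Constants may depend on the torus. We write $O^r$ for the open $r$-neighborhood of a set $O$. If $O$ is open, $x\in O$ and $|y|\le r$, then $x+y\in O^r$. For a finite measure $\mu$ on $\mR^d$, we set $\hat\mu(\xi)=\int e^{-i\xi\cdot y}\,d\mu(y)$.

A \emph{subtorus} of $X$ is a closed connected subgroup $G$ of positive dimension. If $F\subset\mR^d$ is its tangent space, then $\Lambda\cap F^\perp$ is a lattice in $F^\perp$, and it is the frequency lattice of the flat torus $X/G$. We identify functions on $X/G$ with $G$-invariant functions on $X$. Testing the observability inequality on such functions gives $\kappa(X/G,\pi_G(\omega))\le\kappa(X,\omega)$. Every subtorus $G$ contains a circle $G_0$, and $X/G$ is a quotient of $X/G_0$. Therefore
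\be\label{kp-sub}
\kp(X,\omega)=\sup_{G\ \mathrm{subtorus}}\kappa\big(X/G,\pi_G(\omega)\big)\le\kappa(X,\omega).
\ee
The closure of a geodesic is a translate of a subtorus, so it contains a closed geodesic. Therefore
\be\label{rho-sub}
\rho(\omega)=\sup_{G\ \mathrm{circle}}\ \max_{z\in X/G}\dist\big(z,\pi_G(\omega)\big).
\ee

To treat the Schr\"odinger and wave equations together, let $\cS_s$ be the space of finite sums
$$
\varphi(t,x)=\sum_{k\in\Lambda}\varphi_k(t)e^{ik\cdot x}\quad\mbox{ with }\quad\varphi_k''+|k|^{4s}\varphi_k=0 .
$$
For $k\ne0$ we write $\varphi_k(t)=a_k^+e^{-it|k|^{2s}}+a_k^-e^{it|k|^{2s}}$. Let $\cS_s^+\subset\cS_s$ be the space of finite sums $\sum_k a_ke^{i(k\cdot x-t|k|^{2s})}$. We set
$$
\|\varphi_k\|_T=\sup_{|t|\le T/2}|\varphi_k(t)|\quad\mbox{ and }\quad\|\varphi\|_{T,O}=\sup_{|t|\le T/2,\ x\in O}|\varphi(t,x)| .
$$
If $T|k|^{2s}\ge\pi$, then $\|\varphi_k\|_T=|a_k^+|+|a_k^-|$. For $\varphi\in\cS_s^+$, one has $\|\varphi_k\|_T=|a_k|$. This is invariant under time translations, which we use without comment.

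Let $0<\eta\le1$. A pair $(W,R)$ is \emph{$\eta$-admissible} if $W:[0,\infty)\to[1/\eta,\infty)$ is nondecreasing and concave, $R>0$, and
\be\label{adm}
\int_R^\infty\frac{W(\xi)}{\xi^2}\,d\xi\le\eta .
\ee
This condition becomes stronger when $\eta$ decreases. It implies that $R\ge1$ and
\be\label{adm-2}
1/\eta\le W(N)\le\eta N,\qquad W(2N)\le2W(N)\qquad\mbox{ for }N\ge R.
\ee

\subsection{Multipliers and compactly supported measures}

The first lemma is the locality property mentioned in the introduction.

\begin{lemma}\label{lem-local}
Let $r,A>0$ and $K\ge1$. There exists $Q> K$ with the following property. Let $w\ge1$, let $m$ be holomorphic in $\{\zeta\in\mC^d;\ |\zeta|<Qw\}$ with $|m|\le M$, and let $f(x)=\sum_{h\in\Lambda,\,|h|\le Kw}f_he^{ih\cdot x}$. Then $m(D)f=\sum_h m(h)f_he^{ih\cdot x}$ satisfies, for every $x$,
$$
|m(D)f(x)|\le M(Qw)^d\Big(\sup_{|y|\le r}|f(x+y)|+e^{-Aw}\max_h|f_h|\Big).
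$$
\end{lemma}

\begin{proof}
Let $q\ge4K$, $\sigma=1/(qw)$, and $Q=\max\{2\sqrt d\,q,\ rq+1\}$. Since $|\arcsin z|<2$ on the unit disc, the function
$$
g(z)=m(\sigma^{-1}\arcsin z_1,\dots,\sigma^{-1}\arcsin z_d)
$$
is holomorphic and bounded by $M$ on the unit polydisc. Its Taylor coefficients $g_n$, indexed by multi-indices $n$, satisfy $|g_n|\le M$. For real $h$ with $|h|\le Kw$, we have
$$
m(h)=\sum_{n}g_n\prod_{l=1}^d\sin^{n_l}(\sigma h_l)\quad\mbox{ and }\quad|\sin(\sigma h_l)|\le1/4 .
$$
The product is the Fourier transform of a measure of total variation at most $1$ supported in $\{|y|\le\sigma|n|\}$. Hence the terms with $|n|\le rqw$ contribute at most $M(Qw)^d\sup_{|y|\le r}|f(x+y)|$ to $m(D)f(x)$. Since $\sum_{|n|>rqw}4^{-|n|}\le2^{d-rqw}$, the other terms contribute at most
$$
C(Kw)^d\,2^{d-rqw}M\max_h|f_h| .
$$
If $q$ is large enough, this is at most $Me^{-Aw}\max_h|f_h|$ for all $w\ge1$.
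\end{proof}

The second lemma is a form of the classical construction by infinite convolution, see, e.g., \cite[Section 1.3]{Hormander}.

\begin{lemma}\label{lem-mu}
Let $r>0$ and $B\ge0$. There exist $K\ge1$ and $0<\eta\le1/(2K)$ such that, for every $\eta$-admissible pair $(W,R)$ and every $N\ge R$, there is a probability measure $\mu$ on $\{|y|\le r\}$ with
$$
\sum_{h\in\Lambda,\ |h|>KW(N)}|\hat\mu(h)|\,e^{BW(N+|h|)}\le1 .
$$
\end{lemma}

\begin{proof}
Set $w=W(N)$ and $R_j=2^jKw$ for $j\ge0$. Let $n_j$ be the least integer with
$$
n_j\ge BW(N+2R_j)+\ln\big(2^{j+1}\,\#\{h\in\Lambda;\ |h|\le2R_j\}\big).
$$
Let $\nu$ be the uniform probability measure on the unit ball, and fix $C_0$ such that $|\hat\nu(\xi)|\le e^{-1}$ for $|\xi|\ge C_0$. We define $\mu$ as the infinite convolution with
$$
\hat\mu(\xi)=\prod_{j\ge0}\hat\nu(C_0\xi/R_j)^{n_j}.
$$
It is a probability measure on the ball of radius $C_0\sum_jn_j/R_j$, provided that this sum is finite. The shell $R_j<|h|\le2R_j$ contributes at most $2^{-j-1}$ to the sum in the statement.

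It remains to bound the radius. We have $n_j\le BW(N+2R_j)+C\ln(2R_j)$. If $2R_j\le N$, then $W(N+2R_j)\le2w$. Otherwise,
$$
W(N+2R_j)\le W(4R_j)\le8R_j\int_{4R_j}^{8R_j}\frac{W(\xi)}{\xi^2}\,d\xi\quad\mbox{ and }\quad4R_j\ge R .
$$
It follows that $\sum_jn_j/R_j\le B(4/K+8\eta)+CK^{-1/2}$. This is at most $r/C_0$ if $K$ is large and $\eta$ is small.
\end{proof}

The third lemma removes the low frequencies.

\begin{lemma}\label{lem-low}
Let $r>0$. There exists $C>0$ such that, for all $R\ge1$ and $k\in\Lambda$, there is a complex measure $\mu$ on $\{|y|\le r\}$, of total variation at most $e^{CR}$, with $\hat\mu(k)=1$ and $\hat\mu(j)=0$ for all $j\in\Lambda\setminus\{k\}$ such that $|j|<R$.
\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$, and write $\xi^{(l)}=\xi\cdot\gamma_l/(2\pi)$. There is an integer $1\le n\le CR$ such that $j^{(l)}\in\mZ\cap[-n,n]$ whenever $j\in\Lambda$ and $|j|<R$. For $0<\eps\le1$, set
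$$
\hat\mu(\xi)=\prod_{l=1}^d\ \prod_{|m|\le n,\ m\ne k^{(l)}}\frac{\sin\big(\sigma_{l,m}(\xi^{(l)}-m)\big)}{\sin\big(\sigma_{l,m}(k^{(l)}-m)\big)},\quad\mbox{ where }\quad\sigma_{l,m}=\frac{\eps}{\max\{n,|k^{(l)}-m|\}} .
$$
This function takes the required values. Each numerator is the Fourier transform of a measure of total variation $1$ carried by $\pm\sigma_{l,m}\gamma_l/(2\pi)$. As $\sum_m\sigma_{l,m}\le3\eps$, the support condition holds for some $\eps$ depending only on $r$ and $\Gamma$. Each denominator has modulus at least $\frac\eps2\min\{1,|k^{(l)}-m|/n\}$, and for each $l$ the product of these minima is at least $(n!/n^n)^2\ge e^{-2n}$. The bound on the total variation follows.
\end{proof}

The last lemma of this subsection passes from uniform norms to $L^2$ norms. Arguments of this kind go back to Kahane \cite{Kahane62}.

\begin{lemma}\label{lem-L2}
Let $O_1\Subset O_2$, $0<T_1<T_2$, and $M_k>0$ for $k\in\Lambda$. Assume that $|a_k|\le M_k\|\varphi\|_{T_1,O_1}$ for all $\varphi\in\cS_s^+$ and all $k\in\Lambda$. Then, for all $\varphi\in\cS_s^+$,
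$$
\sum_kM_k^{-2}|a_k|^2\le\frac{C}{T_2-T_1}\|\varphi\|^2_{L^2((0,T_2)\times O_2)},
$$
where $C$ depends only on $O_1$ and $O_2$.
\end{lemma}

\begin{proof}
Set $\delta=T_2-T_1$. Let $\chi\in C^\infty(X)$ have integral $1$ and be supported so close to $0$ that $O_1-\operatorname{supp}\chi\subset O_2$. Given $k$, the function
$$
\psi(t,x)=\frac1\delta\int_0^\delta\int_X\chi(y)\,e^{i(k\cdot y+t'|k|^{2s})}\varphi(t+t',x-y)\,dy\,dt'
$$
belongs to $\cS_s^+$, and its coefficient of index $k$ is $a_k$. For $(t,x)\in[0,T_1]\times O_1$, we may replace $\varphi$ in the integral by $U=\varphi\,\mathbf 1_{(0,T_2)\times O_2}$. Expanding $U$ in a Fourier series in $x$, we get
$$
M_k^{-1}|a_k|\le\sup_{[0,T_1]\times O_1}|\psi|\le\delta^{-1/2}\sum_{j\in\Lambda}|\hat\chi(j-k)|\,\|\hat U(\cdot,j)\|_{L^2(0,T_2)} .
$$
Since $\hat\chi\in\ell^1(\Lambda)$, we conclude by Young's inequality and Parseval's identity.
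\end{proof}

\subsection{An estimate for high frequencies}

We need two expansions of the symbol. The first describes the transport along the rays, and the second the transverse dispersion. Below, $\zeta\cdot\zeta'$ is the bilinear product on $\mC^d$.

\begin{lemma}\label{lem-symbol}
Let $Q,C_0\ge1$ and $0<\eta\le1/(6Q)$. Let $k\in\mR^d$, $N=|k|$, a unit vector $v$ and a number $w$ satisfy
$$
1/\eta\le w\le\eta N\quad\mbox{ and }\quad|k/N-v|\le\eta .
$$
Let $\Pi$ be an orthogonal projection of $\mR^d$ with $\Pi v=0$, and let $\lambda\in\mR^d$ satisfy $|\Pi k-\lambda|\le C_0$. Set
\begin{gather*}
P(\zeta)=\big((k+\zeta)\cdot(k+\zeta)\big)^s-N^{2s},\qquad
\Psi_1(\zeta)=\frac{P(\zeta)}{2sN^{2s-1}}-v\cdot\zeta,\\[4pt]
\Psi_2(\zeta)=P(\Pi\zeta)-sN^{2s-2}\big(2\lambda\cdot\Pi\zeta+\Pi\zeta\cdot\Pi\zeta\big).
\end{gather*}
These functions are holomorphic for $|\zeta|<Qw$, where they satisfy, with an absolute constant $C$,
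$$
|\Psi_1|\le CQ^2\eta w\quad\mbox{ and }\quad\frac{N^{2-2s}}{w}\,|\Psi_2|\le CC_0Q^4\eta w .
$$
\end{lemma}

\begin{proof}
Put $q(\zeta)=(2k\cdot\zeta+\zeta\cdot\zeta)/N^2$. Then $|q|\le3Qw/N\le1/2$, so that
$$
P=N^{2s}\big((1+q)^s-1\big)=sN^{2s}q+O(N^{2s}|q|^2).
$$
Hence $\Psi_1(\zeta)=(k/N-v)\cdot\zeta+O(Q^2w^2/N)$, which gives the first bound. Since $\Pi v=0$, we have $|\Pi k|\le\eta N$, and thus $|q(\Pi\zeta)|\le3Q^2\eta w/N$. It follows that
$$
\frac{N^{2-2s}}{w}|\Psi_2(\zeta)|\le\frac{2|\Pi k-\lambda|\,|\zeta|}{w}+C\frac{N^2}{w}|q(\Pi\zeta)|^2\le2C_0Q+CQ^4\eta^2w .
$$
As $\eta w\ge1$, this gives the second bound.
\end{proof}

The following result is the main step of the paper.

\begin{proposition}\label{pro-high}
Let $1/2\le s\le1$ and $c\ge0$. Assume that $\kappa(X/G,\pi_G(\omega))<\infty$ for every subtorus $G$. There exist $c_*>0$, $0<\eta\le1$ and $\omega_*\Subset\omega$ such that
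\be\label{high}
\|\varphi_k\|_T\le e^{c_*W(|k|)}\|\varphi\|_{T,\omega_*}+\frac12\max_{j\in\Lambda}e^{-cW(|j|)}\|\varphi_j\|_T
\ee
for every $T>0$, every $\eta$-admissible pair $(W,R)$, every $\varphi\in\cS_s$, and every $k\in\Lambda$ with
\be\label{high-k}
|k|\ge R\quad\mbox{ and }\quad|k|^{2-2s}\le TW(|k|).
\ee
Moreover, any number $c_*>\kp(X,\omega)/s$ can be prescribed.
\end{proposition}

\begin{proof}
Let $v$ be a unit vector and let $G$ be the closure of the image of $\mR v$ in $X$. It is a subtorus, whose tangent space $F$ contains $v$. Set $Y=X/G$, and let $c_v>\kappa(Y,\pi_G(\omega))/s$. We will find $\eta_v$ and $\omega_v\Subset\omega$ such that the statement holds with $(c_v,\eta_v,\omega_v)$ for those $k$ which also satisfy $\big|k/|k|-v\big|<\eta_v$. This suffices. Indeed, finitely many of these caps cover the unit sphere, and we take the largest $c_v$, the smallest $\eta_v$ and the union of the $\omega_v$. For the last assertion, \eqref{kp-sub} allows us to take $c_v=c_*$ for all $v$.

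\medskip
\noindent{\it Step 1: Choice of the parameters.} By \eqref{def-kappa}, there are $O\Subset\pi_G(\omega)$, $\kappa'>0$ and $0<\delta<1/4$ such that
\be\label{high-p0}
\cC(Y,O,T')\le e^{\kappa'/T'}\mbox{ for small }T',\quad\mbox{ and }\quad\frac{\kappa'}{s(1-4\delta)}+3\delta\le c_v .
\ee
Fix $r_0>0$ with $O^{r_0}\Subset\pi_G(\omega)$, and let $Z\subset X$ be the preimage of the closure of $O^{r_0}$. For $x\in Z$, the line $x+\mR v$ is dense in $x+G$, so it meets $\omega$. Since $Z$ is compact, there are $\omega_1\Subset\omega$ and $\ell_0>0$ with
\be\label{high-Z}
Z\subset\omega_1+[-\ell_0,\ell_0]\,v .
\ee
Fix $0<r\le r_0$ such that $\omega_v:=\omega_1^{2r}\Subset\omega$, and set $A=c_v+1$. Let $K$ be given by \Cref{lem-mu} for $r$ and $B=A+c$. Let $Q$ be given by \Cref{lem-local} for $r$, $A+2c$ and $K$. The number $\eta=\eta_v$ is chosen last. It is smaller than the one in \Cref{lem-mu}, and it is subject to finitely many further smallness conditions below, all of which involve only the quantities fixed so far.

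Let $T$, $(W,R)$, $\varphi$ and $k$ be as in the statement, with $k/|k|$ in the cap. Write
$$
N=|k|,\qquad w=W(N),\qquad T_k=\frac{N^{2-2s}}w\le T,\qquad S=\max_je^{-cW(|j|)}\|\varphi_j\|_T .
$$
By \eqref{adm-2}, we have $1/\eta\le w\le\eta N$, and therefore $T_kN^{2s}\ge w/\eta^2$. Let $\Pi$ be the orthogonal projection onto $F^\perp$, and choose $\lambda\in\Lambda\cap F^\perp$ with $|\Pi k-\lambda|\le C_0$, where $C_0$ depends only on $G$. We use the functions $P$, $\Psi_1$, $\Psi_2$ of \Cref{lem-symbol}. If $\eta$ is small, then
\be\label{high-M}
(Qw)^d\,|e^{-i\ell\Psi_1(\zeta)}|\le e^{\delta w}\quad\mbox{ and }\quad(Qw)^d\,|e^{it\Psi_2(\zeta)}|\le e^{\delta w}
\ee
for $|\zeta|<Qw$, $|\ell|\le\ell_0$ and $|t|\le T_k$.

\medskip
\noindent{\it Step 2: Localization in frequency.} If $|h|\le Kw$, then $N/2\le|k+h|\le2N$. For small $\eta$ this gives $T|k+h|^{2s}\ge\pi$, whence
\be\label{high-coef}
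|a_{k+h}^\pm|\le\|\varphi_{k+h}\|_T\le e^{2cw}S\quad\mbox{ for }|h|\le Kw .
\ee
Let $\mu$ be the measure of \Cref{lem-mu}. Set $n=\lceil(A+2c+1)w\rceil$, and let $\nu$ be the $n$-fold convolution power of the uniform probability measure on $[-\delta T_k/n,\delta T_k/n]$. For small $\eta$,
$$
|\hat\nu(\xi)|\le\Big(\frac n{\delta T_k|\xi|}\Big)^n\le e^{-n}\quad\mbox{ for }|\xi|\ge N^{2s}.
$$
We convolve $e^{-i(k\cdot x-tN^{2s})}\varphi(t,x)$ with $\nu$ in $t$ and with $\mu$ in $x$. For $|t|\le(1/2-\delta)T_k$ and $x\in\omega_1^r$, the result is bounded by $\|\varphi\|_{T,\omega_v}$. It is a sum of three parts.

The first part comes from the $\varphi_{k+h}$ with $|h|>Kw$. It is bounded by
$$
S\sum_{|h|>Kw}|\hat\mu(h)|e^{cW(N+|h|)}\le e^{-Aw}S .
$$
The second part comes from the $a^-_{k+h}$ with $|h|\le Kw$. Its time frequencies are at least $N^{2s}$, so by \eqref{high-coef} it is bounded by $C(Kw)^de^{-n}e^{2cw}S\le e^{-Aw}S$. The third part is
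$$
f(t,x)=\sum_{h\in\Lambda,\ |h|\le Kw}f_h\,e^{i(h\cdot x-tP(h))},\quad\mbox{ with }f_0=a_k^+\mbox{ and }|f_h|\le e^{2cw}S .
$$
We have thus shown that
\be\label{high-p1}
|f(t,x)|\le\|\varphi\|_{T,\omega_v}+2e^{-Aw}S\quad\mbox{ for }|t|\le(1/2-\delta)T_k,\ x\in\omega_1^r .
\ee

\medskip
\noindent{\it Step 3: Transport along the rays.} Set $V=2sN^{2s-1}$. By the definition of $\Psi_1$,
$$
f(t+\ell/V,\,x+\ell v)=\big(e^{-i\ell\Psi_1(D)}f(t,\cdot)\big)(x).
$$
We have $\ell_0/V\le\ell_0\eta T_k\le\delta T_k$ for small $\eta$. We apply \Cref{lem-local} at the points $x\in\omega_1$. Using \eqref{high-Z}, \eqref{high-M} and \eqref{high-p1}, we obtain
\be\label{high-p2}
|f(t,x)|\le e^{\delta w}\big(\|\varphi\|_{T,\omega_v}+3e^{-Aw}S\big)\quad\mbox{ for }|t|\le(1/2-2\delta)T_k,\ x\in Z .
\ee

\medskip
\noindent{\it Step 4: Passage to the quotient.} Let $g(t,\cdot)$ be the average of the translates of $f(t,\cdot)$ over $G$. It consists of the terms of $f$ with $h\in\Lambda\cap F^\perp$. Since $Z$ is $G$-invariant, $g$ also satisfies \eqref{high-p2}. Set
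$$
\phi(t',x)=\sum_{h\in\Lambda\cap F^\perp,\ |h|\le Kw}f_h\,e^{i((\lambda+h)\cdot x-t'|\lambda+h|^2)} .
$$
This is a solution of the classical Schr\"odinger equation on $Y$, and by the definition of $\Psi_2$,
$$
|\phi(sN^{2s-2}t,x)|=\big|\big(e^{it\Psi_2(D)}g(t,\cdot)\big)(x)\big| .
$$
Set $T'=sN^{2s-2}(1-4\delta)T_k=s(1-4\delta)/w\le\eta$. By \Cref{lem-local} and \eqref{high-M},
$$
\|\phi\|_{T',O}\le e^{2\delta w}\big(\|\varphi\|_{T,\omega_v}+4e^{-Aw}S\big).
$$
For small $\eta$, it now follows from \eqref{high-p0} that
$$
|a_k^+|\le\|\phi(0,\cdot)\|_{L^2(Y)}\le e^{\kappa'/T'}\|\phi\|_{T',O}\le e^{(c_v-\delta)w}\big(\|\varphi\|_{T,\omega_v}+4e^{-Aw}S\big).
$$
Applying this to $\varphi(-t,x)$ gives the same bound for $|a_k^-|$. Since $A=c_v+1$, and since $2e^{-\delta w}\le1$ and $4e^{-w}\le1/2$ for small $\eta$, the sum of the two bounds yields \eqref{high}.
\end{proof}

\section{Lower bound on the control time}\label{sec-LB}

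\subsection{Preliminaries}

We first relate the control problem to the observability inequality
\be\label{obs}
\|\varphi(0,\cdot)\|_{\beta,-b}\le C\|\varphi\|_{L^2((0,T)\times\omega')}\quad\mbox{ for all }\varphi\in\cS_s^+ .
\ee

\begin{lemma}\label{lem-dual}
Let $\beta,b>0$.
\begin{itemize}
\item[i)] If \eqref{obs} holds, then every $y_0\in\cG_b^\beta$ is steered to zero in time $T$ by a control in $L^2((0,T)\times\omega')$ of norm at most $C\|y_0\|_{\beta,b}$.
\item[ii)] Let $(T_n)$ be a positive nondecreasing sequence. If every $y_0\in\cG_b^\beta$ is null-controllable from $\omega$ in one of the times $T_n$, then \eqref{obs} holds for some $T=T_n$, $\omega'\Subset\omega$ and $C>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Duhamel's formula, the solution of \eqref{sys} vanishes at time $T$ if and only if
\be\label{duality}
\langle y_0,\varphi(0,\cdot)\rangle=i\int_0^T\langle u(t,\cdot),\varphi(t,\cdot)\rangle\,dt\quad\mbox{ for all }\varphi\in\cS_s^+ .
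\ee
Assertion i) thus follows from the Riesz representation theorem. For ii), let $\omega_n\Subset\omega$ increase to $\omega$. Let $E_n$ be the set of $y_0\in\cG_b^\beta$ which are steered to zero in time $T_n$ by a control in $L^2((0,T_n)\times\omega_n)$ of norm at most $n$. These sets cover $\cG_b^\beta$. They are convex and symmetric, and they are closed by weak compactness. By Baire's theorem, one of them contains a ball centered at $0$, and \eqref{duality} then gives \eqref{obs}.
\end{proof}

The next lemma shows that, when $\kp<\kappa$, the cost of fast controls of the classical equation is produced by frequencies of size $O(1/T)$.

\begin{lemma}\label{lem-bad}
Let $Y$ be a flat torus of positive dimension, and let $O'\Subset O$ be open subsets of $Y$. Assume that $\kp(Y,O)<c<\kappa(Y,O)$. There exist $K\ge1$ and arbitrarily large numbers $w$ for which there is a solution on $Y$ of the form
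$$
\phi(t,x)=\sum_{|h|\le Kw}a_he^{i(h\cdot x-t|h|^2)},\quad\mbox{ with }\quad\max_h|a_h|=1\quad\mbox{ and }\quad\|\phi\|_{1/w,\,O'}\le e^{-cw}.
$$
\end{lemma}

\begin{proof}
Fix $c<c_1<c_2<\kappa(Y,O)$, and $r>0$ with $(O')^r\Subset O$. We apply \Cref{pro-high} to $(Y,O)$ with $s=1$, with $0$ in place of $c$, and with the prescribed value $c_*=c$. This gives $\eta$ and $\omega_*\Subset O$. We decrease $\eta$ so that \Cref{lem-mu} also applies, for $r$ and $B=c_1$, with a constant $K_1$. Set $O_1=\omega_*\cup(O')^r$, and fix $O_2$ with $O_1\Subset O_2\Subset O$.

There are arbitrarily small $T$ for which some $\varphi\in\cS_1^+$ satisfies
$$
\max_j|a_j|=1\quad\mbox{ and }\quad\|\varphi\|_{T,O_1}\le e^{-c_1/T}.
$$
Otherwise, \Cref{lem-L2} would give $\cC(Y,O_2,c_2T/c_1)\le CT^{-1/2}e^{c_1/T}$ for all small $T$, and hence $\kappa(Y,O)\le c_2$.

Take such $T$ and $\varphi$, and let $k$ satisfy $|a_k|=1$. Set $w=1/T$, $W\equiv w$ and $R=w/\eta$. The pair $(W,R)$ is $\eta$-admissible for large $w$. If $|k|\ge R$, then \eqref{high} gives $1\le e^{(c-c_1)w}+1/2$, which is false for large $w$. Hence $|k|<w/\eta$. Let $\mu$ be given by \Cref{lem-mu} with $N=R$, and set
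$$
\phi(t,x)=\sum_{|j-k|\le K_1w}\hat\mu(j-k)\,a_j\,e^{i(j\cdot x-t|j|^2)} .
$$
The largest modulus of its coefficients is $1$. It differs by at most $e^{-c_1w}$ from the convolution of $\varphi$ with $e^{ik\cdot y}d\mu(y)$. Therefore $\|\phi\|_{1/w,O'}\le2e^{-c_1w}\le e^{-cw}$ for large $w$, and we can take $K=K_1+1/\eta$.
\end{proof}

We now use these solutions as transverse profiles of waves travelling along a subtorus.

\begin{proposition}\label{pro-beam}
Let $1/2\le s\le1$, $\omega'\Subset\omega$, and $0<c<\kp(X,\omega)/s$. There exist $K,\eta>0$ and a sequence $w_n\to\infty$ with the following property. For every $n$ and every $N\ge w_n/\eta$, there is $\varphi\in\cS_s^+$, with frequencies in $\{|j|\le N+Kw_n\}$, such that
$$
\max_j|a_j|=1\quad\mbox{ and }\quad\|\varphi\|_{T,\omega'}\le e^{-cw_n},\quad\mbox{ where }T=N^{2-2s}/w_n .
$$
\end{proposition}

\begin{proof}
Among the subtori $G$ with $\kappa(X/G,\pi_G(\omega))>sc$, choose one of maximal dimension. Let $F$ be its tangent space, and set $Y=X/G$ and $O=\pi_G(\omega)$. The torus $Y$ is not a point, since $\kappa(Y,O)>0$. A quotient of $Y$ by a circle is a quotient of $X$ by a subtorus of larger dimension, so $\kp(Y,O)\le sc$.

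Fix $c_1>c$ with $sc_1<\kappa(Y,O)$, and $r>0$ with $O':=(\pi_G(\omega'))^r\Subset O$. We apply \Cref{lem-bad} with the constant $sc_1$, and we write its large parameter as $w/s$. We obtain $K_1\ge1$ and, for a sequence of numbers $w\to\infty$, solutions
$$
\phi(t',x)=\sum_{h\in\Lambda\cap F^\perp,\ |h|\le K_1w}\theta_he^{i(h\cdot x-t'|h|^2)},\qquad\max_h|\theta_h|=1,\qquad\|\phi\|_{s/w,\,O'}\le e^{-c_1w}.
$$
Let $Q$ be given by \Cref{lem-local} for $r$, $A=c_1$ and $K_1$. Let $\eta$ be small, and keep only the numbers $w\ge1/\eta$.

Fix a unit vector $v\in F$, and $C_0\ge1$ such that every point of $\mR^d$ is within distance $C_0$ of $\Lambda$. Given $N\ge w/\eta$, choose $k\in\Lambda$ with $|k-(N+C_0)v|\le C_0$. If $\Pi$ is the orthogonal projection onto $F^\perp$, then
$$
N\le|k|\le N+2C_0,\qquad|\Pi k|\le C_0,\qquad\big|k/|k|-v\big|\le2C_0\eta^2\le\eta .
$$
Hence \Cref{lem-symbol} applies to $k$, with $\lambda=0$. Define
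$$
\varphi(t,x)=\sum_h\theta_h\,e^{i((k+h)\cdot x-t|k+h|^{2s})}.
$$
Its frequencies have modulus at most $N+(2C_0+K_1)w$, and
$$
|\varphi(t,x)|=\big|\big(e^{-it\Psi_2(D)}\phi(s|k|^{2s-2}t,\cdot)\big)(x)\big| .
$$
By \Cref{lem-local,lem-symbol}, for $|t|\le|k|^{2-2s}/(2w)$ and $x\in\omega'$,
$$
|\varphi(t,x)|\le2(Qw)^de^{CC_0Q^4\eta w}e^{-c_1w}\le e^{-cw},
$$
provided that $\eta$ is small. Since $|k|\ge N$, this completes the proof.
\end{proof}

\subsection{Proof of part $a)$ of \Cref{thm-S}}

Let $T<T_*$, and fix $c$ with $bT<c<\kp(X,\omega)/s$. Suppose that every element of $\cG_b^{2-2s}$ is null-controllable from $\omega$ in time $T$. By \Cref{lem-dual}, inequality \eqref{obs} holds with $\beta=2-2s$ for some $\omega'\Subset\omega$.

Let $(w_n)$ be given by \Cref{pro-beam}, and set $N_n=(Tw_n)^{1/(2-2s)}$. Since $s>1/2$, we have $w_n/N_n\to0$, so the proposition applies with $N=N_n$ for large $n$. Testing \eqref{obs} on the corresponding solutions gives
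$$
e^{-bTw_n(1+o(1))}=e^{-b(N_n+Kw_n)^{2-2s}}\le C\sqrt T\,e^{-cw_n}.
$$
This contradicts $bT<c$. \qed

\subsection{Proof of part $a)$ of \Cref{thm-W}}

Since $\alpha\ge0$, we may assume that $\kp(X,\omega)>0$. Let $0<c<2\kp(X,\omega)$. We apply \Cref{pro-beam} with $s=1/2$ and $N=Tw_n$, where $T\ge1/\eta$. The elements of $\cS^+_{1/2}$ solve the wave equation, so
$$
\cD\big(\omega',T,(T+K)w_n\big)\ge T^{-1/2}e^{cw_n}.
$$
Hence $\alpha(\omega',T)\ge c/(T+K)$. We let $T\to\infty$, and then $c\to2\kp(X,\omega)$. \qed

\section{Upper bound on the control time}\label{sec-UB}

\subsection{Preliminaries}

The next lemma removes the remainder in \eqref{high} and adds the low frequencies. Its second step adapts the device of Haraux \cite{Haraux89} for adding one frequency to an Ingham inequality.

\begin{lemma}\label{lem-absorb}
Let $c\ge0$ and $\omega_1\Subset\omega_2$. There exist $0<\eta\le 1$ and $C>0$, depending only on $c$, $\omega_1$, $\omega_2$ and $X$, with the following property. Let $(W,R)$ be $\eta$-admissible, and let $T>0$, $M\ge1$ and $\Sigma\subset\Lambda$. Assume that every $\varphi\in\cS_s$ with frequencies in $\Sigma$ satisfies
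\be\label{absorb-hyp}
\|\varphi_k\|_T\le Me^{cW(|k|)}\|\varphi\|_{T,\omega_1}+\frac12\max_je^{-cW(|j|)}\|\varphi_j\|_T\quad\mbox{ for }k\in\Sigma,\ |k|\ge R .
\ee
Then every such $\varphi$ satisfies
$$
\|\varphi_k\|_T\le Me^{CR+cW(|k|)}\|\varphi\|_{T,\omega_2}\quad\mbox{ for all }k\in\Sigma .
$$
\end{lemma}

\begin{proof}
Fix $r>0$ with $\omega_1^{2r}\subset\omega_2$. Let $K$ and $\eta$ be given by \Cref{lem-mu} for $r$ and $B=c$. We call a frequency $j$ \emph{low} if $|j|<R$. Note that convolutions in $x$ preserve $\cS_s$ and create no new frequency.

\medskip
\noindent{\it Step 1: $\varphi$ has no low frequency.} We multiply \eqref{absorb-hyp} by $e^{-cW(|k|)}\le1$ and take the maximum over $k$. The last term is absorbed, and we get
\be\label{absorb-p1}
\|\varphi_k\|_T\le2Me^{cW(|k|)}\|\varphi\|_{T,\omega_1}\quad\mbox{ for all }k .
\ee

\medskip
\noindent{\it Step 2: $\varphi$ has exactly one low frequency $k$.} Let $\nu$ be the uniform probability measure on $\{|y|\le r\}$. Then $1-\hat\nu$ has a positive lower bound on $\Lambda\setminus\{0\}$. Subtracting from $\varphi$ its convolution with $e^{ik\cdot y}d\nu(y)$ multiplies $\varphi_j$ by $1-\hat\nu(j-k)$, and in particular removes the frequency $k$. By \eqref{absorb-p1},
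\be\label{absorb-p2}
\|\varphi_j\|_T\le CMe^{cW(|j|)}\|\varphi\|_{T,\omega_1^r}\quad\mbox{ for }j\ne k .
\ee
Let $\mu$ be given by \Cref{lem-mu} with $N=R$. Since $KW(R)\le R$ and $W(2R)\le2R$,
$$
\sum_{h\in\Lambda}|\hat\mu(h)|e^{cW(R+|h|)}\le1+CR^de^{2cR}\le e^{CR}.
$$
We evaluate the convolution of $\varphi$ with $e^{ik\cdot y}d\mu(y)$ at a point of $\omega_1$. Using \eqref{absorb-p2}, we find
\be\label{absorb-p3}
\|\varphi_k\|_T\le\|\varphi\|_{T,\omega_1^r}+\sum_{h\ne0}|\hat\mu(h)|\,\|\varphi_{k+h}\|_T\le Me^{CR}\|\varphi\|_{T,\omega_1^r}.
\ee

\medskip
\noindent{\it Step 3: The general case.} Given $k$, let $\psi$ be the convolution of $\varphi$ with the measure of \Cref{lem-low}. Then $\psi_k=\varphi_k$ and $\|\psi\|_{T,\omega_1^r}\le e^{CR}\|\varphi\|_{T,\omega_2}$. Moreover, $\psi$ has no low frequency except possibly $k$. We conclude by applying \eqref{absorb-p1} or \eqref{absorb-p3} to $\psi$.
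\end{proof}

We first use this lemma with $s=1$.

\begin{proposition}\label{pro-finite}
For every flat torus $X$ and every nonempty open set $\omega\subset X$, one has $\kappa(X,\omega)<\infty$. Moreover, \eqref{kp-bounds} holds.
\end{proposition}

\begin{proof}
We argue by induction on the dimension, the case of a point being trivial. By the induction hypothesis, \Cref{pro-high} applies with $s=1$ and $c=0$. It gives $c_*$, $\eta$ and $\omega_*$. Fix $\omega_*\Subset\omega_2\Subset\omega'\Subset\omega$, and decrease $\eta$ so that \Cref{lem-absorb} applies with $c=0$ and $\omega_1=\omega_*$. For $T\le\eta$, the pair $W\equiv1/T$, $R=1/(\eta T)$ is $\eta$-admissible, and \eqref{high-k} holds whenever $|k|\ge R$. \Cref{lem-absorb}, with $M=e^{c_*/T}$ and $\Sigma=\Lambda$, gives
$$
|a_k|\le e^{C/T}\|\varphi\|_{T,\omega_2}\quad\mbox{ for all }\varphi\in\cS_1^+\mbox{ and }k\in\Lambda .
$$
By \Cref{lem-L2}, $\cC(X,\omega',2T)\le CT^{-1/2}e^{C/T}$. Thus $\kappa(X,\omega)$ is finite, and so is $\kp(X,\omega)$ by \eqref{kp-sub}.

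For the lower bound in \eqref{kp-bounds}, we use a theorem of Miller \cite{Miller04}: if $O$ is a nonempty open subset of a compact connected Riemannian manifold $Y$, then
$$
\liminf_{T\to0}T\ln\cC(Y,O,T)\ge\frac14\max_{z\in Y}\dist(z,O)^2 .
$$
We apply it to $Y=X/G$ and $O=\pi_G(\omega)$ for all circles $G$, and we use \eqref{rho-sub}.
\end{proof}

Now that $\kp$ is known to be finite, we may apply \Cref{pro-high} with $c_*=c$, followed by \Cref{lem-absorb} with $M=1$ and $\Sigma=\{k\in\Lambda;\ |k|^{2-2s}\le TW(|k|)\}$. This gives the following estimate.

\begin{proposition}\label{pro-main}
Let $1/2\le s\le1$ and $c>\kp(X,\omega)/s$. There exist $0<\eta\le1$, $C>0$ and $\omega_2\Subset\omega$ such that
$$
\|\varphi_k\|_T\le e^{CR+cW(|k|)}\|\varphi\|_{T,\omega_2}\quad\mbox{ for all }k\in\Lambda,
$$
whenever $T>0$, the pair $(W,R)$ is $\eta$-admissible, and all the frequencies $j$ of $\varphi\in\cS_s$ satisfy $|j|^{2-2s}\le TW(|j|)$.
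\end{proposition}

\subsection{Proof of part $b)$ of \Cref{thm-S}}

Fix $c_1$ with $\kp(X,\omega)/s<c_1<c$. Let $\eta$ and $\omega_2$ be given by \Cref{pro-main} for $c_1$, and fix $\omega'$ with $\omega_2\Subset\omega'\Subset\omega$. Given $T>0$, set
$$
T_1=\frac{c_1}{c}\,T\quad\mbox{ and }\quad W(\xi)=\frac1\eta+\frac{\xi^{2-2s}}{T_1}.
$$
We have
$$
\int_R^\infty\frac{W(\xi)}{\xi^2}\,d\xi=\frac1{\eta R}+\frac{R^{1-2s}}{(2s-1)T_1}.
$$
Hence $(W,R)$ is $\eta$-admissible for $R=C(1+T^{-\tau})$, with $C$ independent of $T$. \Cref{pro-main}, applied in time $T_1$, gives
$$
|a_k|\le Ce^{C/T^\tau}e^{(c/T)|k|^{2-2s}}\|\varphi\|_{T_1,\omega_2}\quad\mbox{ for all }\varphi\in\cS_s^+\mbox{ and }k\in\Lambda .
$$
By \Cref{lem-L2},
$$
\|\varphi(0,\cdot)\|_{2-2s,\,-c/T}\le CT^{-1/2}e^{C/T^\tau}\|\varphi\|_{L^2((0,T)\times\omega')},
$$
and \eqref{cost} follows from \Cref{lem-dual}. When $T>T_*$, we may take $c=bT$, which gives the first assertion of part $b)$. \qed

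\subsection{Proof of \Cref{cor-G}}

If $\beta>2-2s$, then $\cG_b^\beta\subset\cG_{b'}^{2-2s}$ for every $b'>0$. Part $b)$ thus follows from \Cref{thm-S} and the finiteness of $\kp$.

Let $\beta<2-2s$, and fix $0<\eps<\rho(\omega)$. Then $\rho(\omega^\eps)\ge\rho(\omega)-\eps>0$, so $\kp(X,\omega^\eps)>0$ by \eqref{kp-bounds}. If part $a)$ were false, every element of $\cG_b^\beta$ would be null-controllable from $\omega^\eps$ in some time. By \Cref{lem-dual} with $T_n=n$, a single time $T$ would work for all of them. But $\cG_b^\beta$ contains $\cG_{b'}^{2-2s}$ for every $b'>0$. For small $b'$, this contradicts part $a)$ of \Cref{thm-S} applied to $\omega^\eps$. \qed

\subsection{Proof of part $b)$ of \Cref{thm-W}}

Let $\eta$, $C$ and $\omega_2$ be given by \Cref{pro-main} for $s=1/2$ and $c$, and fix $\omega'$ with $\omega_2\Subset\omega'\Subset\omega$. Let $T$ be large, and set
$$
T_1=T-1,\qquad W(\xi)=\frac1\eta+\frac{\min\{\xi,N\}}{T_1},\qquad R=Ne^{1-\eta T_1/2}\le N .
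$$
Then
$$
\int_R^\infty\frac{W(\xi)}{\xi^2}\,d\xi=\frac1{\eta R}+\frac{1+\ln(N/R)}{T_1}=\frac1{\eta R}+\frac\eta2,
$$
so $(W,R)$ is $\eta$-admissible for large $N$.

Let $\varphi$ be a solution of the wave equation with frequencies $|k|\le N$. Let $\psi(t,x)$ be the mean of $\varphi(T/2+t+t',x+y)$ over $|t'|\le1/(2N)$ and $|y|\le1/(2N)$. Then $\psi\in\cS_{1/2}$, and $\psi_k(t)=m_k\varphi_k(T/2+t)$ with $m_k\ge\cos^2(1/2)>1/2$. By the Cauchy--Schwarz inequality, for large $N$,
$$
\|\psi\|_{T_1,\omega_2}\le C'N^{(d+1)/2}\|\varphi\|_{L^2((0,T)\times\omega')}.
$$
Since $T$ is large, we have $T_1|k|\ge\pi$ for all $k\ne0$, while the coefficient of index $0$ is affine in $t$. Hence
$$
|\varphi_k(0)|+\frac{|\varphi_k'(0)|}{1+|k|}\le C_T\|\psi_k\|_{T_1}.
$$
We apply \Cref{pro-main} to $\psi$ in time $T_1$, and we sum over the $O(N^d)$ frequencies. This gives
$$
\cD(\omega',T,N)\le C_TN^{2d+1}e^{CR+cN/T_1}
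$$
for large $N$. Therefore
$$
\alpha(\omega',T)\le\frac c{T-1}+Ce^{1-\eta(T-1)/2},
$$
where $C$ and $\eta$ do not depend on $T$. We conclude by letting $T\to\infty$. \qed

\section{The two-dimensional case}\label{sec-2D}

\subsection{The cost of fast controls on a circle}

When $d=2$, the quotients in \eqref{def-kp} are circles. For these, the constant $\kappa$ depends only on the largest gap of the control region.

\begin{lemma}\label{lem-circle}
Let $Y=\mR/\ell\mZ$, let $O\subset Y$ be a nonempty open set, and set $\rho=\max_{z\in Y}\dist(z,O)$. Then $\kappa(Y,O)=\kappa_*\rho^2$.
\end{lemma}

\begin{proof}
By scaling, $\cC_L(T)=L^{-1/2}\cC_1(T/L^2)$, so that
\be\label{scaling}
\limsup_{T\to0}T\ln\cC_L(T)=\kappa_*L^2 .
\ee

\medskip
\noindent{\it Step 1: $\kappa(Y,O)\ge\kappa_*\rho^2$.} We may assume that $\rho>0$ and that $(-\rho,\rho)$ does not meet $O$. Let $\phi$ be a Dirichlet solution of $i\phi_t+\phi_{xx}=0$ on $(0,\rho)$ with finitely many modes, and set $g(t)=\phi_x(t,\rho)$. Extend $\phi$ as an odd function to $(-\rho,\rho)$, and then by zero to $Y$. The extension $z$ solves
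$$
iz_t+z_{xx}=g(t)(\delta_{-\rho}-\delta_\rho).
$$
Set $\varphi=e^{it\Delta}z(0,\cdot)$. The Fourier coefficient of index $k$ of $(z-\varphi)(t,\cdot)$ is bounded by $C\big|\int_0^tg(t')e^{ik^2t'}dt'\big|$. The numbers $k^2$ are integer multiples of $(2\pi/\ell)^2$, and each occurs at most twice. For small $T$, Bessel's inequality therefore gives
$$
\|(z-\varphi)(t,\cdot)\|_{L^2(Y)}\le C\|g\|_{L^2(0,T)}\quad\mbox{ for }0\le t\le T .
$$
Since $z$ vanishes on $O$, it follows that
\be\label{circle-p1}
\|\phi(0,\cdot)\|_{L^2(0,\rho)}\le C\,\cC(Y,O,T)\,\|g\|_{L^2(0,T)} .
\ee
On the other hand, an integration by parts gives
$$
\frac d{dt}\operatorname{Im}\int_0^\rho x\,\bar\phi\,\phi_x\,dx=2\int_0^\rho|\phi_x|^2\,dx-\rho|g|^2 .
$$
The $L^2(0,\rho)$ norms of $\phi$ and $\phi_x$ do not depend on $t$. Integrating over $(0,T)$, we get
$$
2T\|\phi_x\|^2\le\rho\|g\|_{L^2(0,T)}^2+2\rho\|\phi\|\,\|\phi_x\| .
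$$
Together with \eqref{circle-p1} and a density argument, this yields $\cC_\rho(T)\le CT^{-1}\big(1+\cC(Y,O,T)\big)$ for small $T$. Since $\cC(Y,O,T)\le\cC(Y,O',T)$ for $O'\Subset O$, the claim follows from \eqref{scaling}.

\medskip
\noindent{\it Step 2: $\kappa(Y,O)\le\kappa_*\rho^2$.} Suppose on the contrary that $\kappa_*L^2<c<\kappa(Y,O)$ for some $L>\rho$ and some $c$. Finitely many open intervals of radius $L$ centered in $O$ cover $Y$. Hence there are points $x_1<\dots<x_m<x_{m+1}=x_1+\ell$, and $r>0$, such that
$$
x_{j+1}-x_j+2r<2L\quad\mbox{ for all }j,\qquad O':=\bigcup_j\,(x_j-2r,x_j+2r)\Subset O .
$$
Since $\kp(Y,O)=0$, \Cref{lem-bad} applies. Let $w$ and $\phi$ be given by it, set $T=1/w$, and regard $\phi$ as a periodic function on $\mR$. \Cref{lem-local}, with $A=c$ and the multipliers $\zeta^n$, gives
$$
|\partial_x^n\phi(t,x)|\le\eps:=2(Qw)^5e^{-cw}\quad\mbox{ for }n\le4,\ |t|\le T/2,\ |x-x_j|<r .
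$$

Fix $j$, and put the origin at the midpoint of $[x_j,x_{j+1}]$. Let $\chi\in C_c^\infty(x_j-r,x_{j+1}+r)$ be equal to $1$ on $[x_j,x_{j+1}]$. The function $z=\chi\phi$ is compactly supported in $(-L,L)$, and
$$
\|(iz_t+z_{xx})(t,\cdot)\|_{H^3(\mR)}\le C\eps\quad\mbox{ for }|t|\le T/2 .
$$
Let $\tilde z$ be the odd part of $z$, or the odd part of $z_x$. In both cases $\tilde z$ vanishes at $0$ and near $L$. It solves the Schr\"odinger equation on $(0,L)$ with a source of norm at most $C\eps$ in $H^2\cap H_0^1(0,L)$. By Duhamel's formula, the free Dirichlet solution which equals $\tilde z$ at $t=-T/2$ stays within $C\eps$ of $\tilde z$ in $H^2(0,L)$. Its derivative at $x=L$ is thus at most $C\eps$, and \eqref{def-CL} gives
$$
\|\tilde z(-T/2,\cdot)\|_{H^1(0,L)}\le C\,\cC_L(T)\,\eps .
$$
Now $z_x$ is the sum of its odd part and of the derivative of the odd part of $z$. Hence $\|z_x(-T/2,\cdot)\|_{L^2(\mR)}\le C\,\cC_L(T)\eps$, and so $|\phi(-T/2,\cdot)|\le C\,\cC_L(T)\eps$ on $[x_j,x_{j+1}]$. This holds for every $j$. Therefore
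$$
1=\max_h|a_h|\le\sup_x|\phi(-T/2,x)|\le Cw^5e^{-cw}\,\cC_L(1/w).
$$
By \eqref{scaling}, the right-hand side tends to $0$ as $w\to\infty$. This is a contradiction.
\end{proof}

\subsection{Proof of \Cref{thm-2D} and of \eqref{wave-2D}}

The identity $\kp(X,\omega)=\kappa_*\rho(\omega)^2$ follows from \Cref{lem-circle} and \eqref{rho-sub}.

For $\eps>0$, we have $\omega\Subset\omega^\eps$ and $\rho(\omega^\eps)\ge\rho(\omega)-\eps$. If $T<T_*$, then $T<\kp(X,\omega^\eps)/(sb)$ for small $\eps$. A control in $L^2((0,T)\times\omega)$ is compactly supported in $[0,T]\times\omega^\eps$. Part $a)$ of \Cref{thm-S}, applied to $\omega^\eps$, thus gives the last assertion of \Cref{thm-2D}.

In the same way, part $a)$ of \Cref{thm-W}, applied to $\omega\Subset\omega^\eps$ with $\eps\to0$, gives
$$
\liminf_{T\to\infty}T\alpha(\omega,T)\ge2\kappa_*\rho(\omega)^2 .
$$
Since $\alpha(\omega,T)\le\alpha(\omega',T)$ for $\omega'\Subset\omega$, part $b)$ gives the matching upper bound. This proves \eqref{wave-2D}. \qed

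\begin{thebibliography}{99}

\bibitem{Allibert99} B. Allibert, \emph{Analytic controllability of the wave equation over a cylinder}, ESAIM Control Optim. Calc. Var. \textbf{4} (1999), 177--207.

\bibitem{AFM15} N. Anantharaman, C. Fermanian-Kammerer, and F. Maci\`a, \emph{Semiclassical completely integrable systems: long-time dynamics and observability via two-microlocal Wigner measures}, Amer. J. Math. \textbf{137} (2015), 577--638.

\bibitem{AM14} N. Anantharaman and F. Maci\`a, \emph{Semiclassical measures for the Schr\"odinger equation on the torus}, J. Eur. Math. Soc. \textbf{16} (2014), 1253--1288.

\bibitem{BDE20} K. Beauchard, J. Dard\'e, and S. Ervedoza, \emph{Minimal time issues for the observability of Grushin-type equations}, Ann. Inst. Fourier \textbf{70} (2020), 247--312.

\bibitem{BZ25} N. Burq and H. Zhu, \emph{Observability of Schr\"odinger propagators on tori in rough settings}, arXiv:2509.23965.

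\bibitem{Haraux89} A. Haraux, \emph{S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire}, J. Math. Pures Appl. \textbf{68} (1989), 457--465.

\bibitem{Hormander} L. H\"ormander, \emph{The analysis of linear partial differential operators I}, second ed., Springer, Berlin, 1990.

\bibitem{Jaffard90} S. Jaffard, \emph{Contr\^ole interne exact des vibrations d'une plaque rectangulaire}, Portugal. Math. \textbf{47} (1990), 423--429.

\bibitem{Kahane62} J.-P. Kahane, \emph{Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires}, Ann. Sci. \'Ecole Norm. Sup. \textbf{79} (1962), 93--150.

\bibitem{Komornik92} V. Komornik, \emph{On the exact internal controllability of a Petrowsky system}, J. Math. Pures Appl. \textbf{71} (1992), 331--342.

\bibitem{LL19} C. Laurent and M. L\'eautaud, \emph{Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves}, J. Eur. Math. Soc. \textbf{21} (2019), 957--1069.

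\bibitem{LY26} K. Le Balc'h and J. Yu, \emph{Quantitative observability of the Schr\"odinger equation in the torus from open sets}, arXiv:2605.02480.

\bibitem{Lebeau92} G. Lebeau, \emph{Contr\^ole analytique I: estimations a priori}, Duke Math. J. \textbf{68} (1992), 1--30.

\bibitem{Lissy15} P. Lissy, \emph{Explicit lower bounds for the cost of fast controls for some 1-D parabolic or dispersive equations, and a new lower bound concerning the uniform controllability of the 1-D transport-diffusion equation}, J. Differential Equations \textbf{259} (2015), 5331--5352.

\bibitem{Lissy17} P. Lissy, \emph{Construction of Gevrey functions with compact support using the Bray--Mandelbrojt iterative process and applications to the moment method in control theory}, Math. Control Relat. Fields \textbf{7} (2017), 21--40.

\bibitem{Lissy25} P. Lissy, \emph{Effective multipliers for weights whose log are H\"older continuous. Application to the cost of fast boundary controls for the 1D Schr\"odinger equation}, arXiv:2502.04859.

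\bibitem{Macia21} F. Maci\`a, \emph{Observability results related to fractional Schr\"odinger operators}, arXiv:2012.08778.

\bibitem{Miller04} L. Miller, \emph{How violent are fast controls for Schr\"odinger and plate vibrations?}, Arch. Ration. Mech. Anal. \textbf{172} (2004), 429--456.

\bibitem{Nguyen26} H.-M. Nguyen, \emph{Optimal bounds for the boundary control cost of one-dimensional fractional Schr\"odinger and heat equations}, arXiv preprint, January 2026.

\bibitem{TT07} G. Tenenbaum and M. Tucsnak, \emph{New blow-up rates for fast controls of Schr\"odinger and heat equations}, J. Differential Equations \textbf{243} (2007), 70--100.

\bibitem{TT09} G. Tenenbaum and M. Tucsnak, \emph{Fast and strongly localized observation for the Schr\"odinger equation}, Trans. Amer. Math. Soc. \textbf{361} (2009), 951--977.

\bibitem{Zhu20} H. Zhu, \emph{Control of three dimensional water waves}, Arch. Ration. Mech. Anal. \textbf{236} (2020), 893--966.

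\end{thebibliography}

\end{document}
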